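\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Lev}[1]{\mathcal{L}_{#1}}
\newcommand{\act}{\bar x\xleftarrow{a}\bar\theta}
\newcommand{\ind}{\vdash_{\mathrm{ind}}}
\newcommand{\cyc}{\vdash_{\mathrm{cyc}}}
\newcommand{\rn}[1]{\textup{\textsf{#1}}}
\newcommand{\LKID}{\mathrm{LKID}}
\newcommand{\CLKID}{\mathrm{CLKID}^{\omega}}

\title{Cyclic Proofs as Fixpoint Inductions without Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic proofs and fixpoint induction are shown to have the same deductive power in the classical first-order $\mu$-calculus. Over any signature, with any monotone atomic games and any set of axioms, a formula has a cyclic proof (with cut, under the global trace condition) exactly if it is derivable by Park induction. This proves the analogue of the Brotherston--Simpson conjecture for arbitrarily nested least and greatest fixpoints. The same holds at every finite level of iterated inductive definitions. No arithmetic, pairing or ordinals are assumed. Their role is taken by a stage comparison relation whose properties follow from one fixpoint equation and Park induction.

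For a fixed system of Martin-L\"of definitions, where the original conjecture is known to be false, adding this relation and its equation makes every cyclic theorem provable by induction. For games and hybrid games, read as fixpoint formulas, cyclic reasoning can always be eliminated.
\end{abstract}

\section{Introduction}

An inductive proof has to state its invariant, while a cyclic proof only has to return to an earlier goal. On the way it may copy, exchange and discard the assumptions on which it inducts, provided that every infinite path unfolds some least fixpoint forever. This condition is justified by the ordinal stages of the fixpoints, which the logic itself does not mention. It is therefore unclear whether a cyclic proof conceals an invariant or relies on a stronger principle.

Brotherston and Simpson conjectured that the two kinds of proof are equivalent for first-order logic with Martin-L\"of's inductive definitions \cite{BS}. Berardi and Tatsuta refuted this \cite{BT19}. The equivalence does hold in the presence of arithmetic \cite{Simpson,BT17}, which numbers the stages and codes the paths of a proof. For iterated and for interleaved fixpoints over arithmetic, the two kinds of proof have the same proof-theoretic strength, as has been shown by formalizing soundness in second-order arithmetic \cite{DM,CM}. These methods are unavailable for general theories. A theory with a finite model, for example, does not interpret arithmetic.

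The setting of this article is the first-order $\mu$-calculus with monotone atomic games. Abou El Wafa and Platzer \cite{AP} gave it a calculus based on fixpoint induction, showed it equivalent to first-order game logic, and treated differential equations as a special case. Their result aligns two ways of writing invariants, as fixpoints and as games. It raises the question of how much can be proved with invariants of this kind. The answer given here is that they prove exactly what cyclic proofs do, over every theory.

The proof shows that cyclic proofs are sound even in nonstandard models of the induction axioms. Such a model has no ordinals, and its least fixpoints are least only among the definable relations. Nevertheless, each least fixpoint in it is the end of a definable chain of stages, and every nonempty definable set of stages has a least member. A finite argument then replaces the infinite descent of the usual soundness proof.

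\subsubsection*{Contributions}

The main result (Theorem~\ref{thm:main}) is that cyclic proofs with cut and Park induction derive the same formulas of the classical first-order $\mu$-calculus from any set of axioms. It also holds within the fragment of $n$-fold iterated inductive definitions, for each $n$. Consequently, the inductively derivable formulas are exactly those with an infinite proof that uses finitely many distinct sequents (Corollary~\ref{cor:finite}).

The inductive proofs use auxiliary fixpoints of larger arity. Some enlargement of the language is unavoidable by \cite{BT19}. In the setting of the original conjecture, Theorem~\ref{thm:ML} shows that a single comparison relation suffices. Only a fixpoint equation is required of it, and induction is applied only to the original predicates. Table~\ref{tab:overview} places these results next to the earlier ones.

\begin{table}[htbp]
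\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Fixpoints} & \textbf{Theory} & \textbf{Cyclic versus inductive proofs}\\
\midrule
Fixed Martin-L\"of system & arbitrary & not equivalent in general \cite{BT19}\\
Fixed Martin-L\"of system & arithmetic & equivalent \cite{Simpson,BT17}\\
Iterated or interleaved & arithmetic & same proof-theoretic strength \cite{DM,CM}\\
\addlinespace
Interleaved, with atomic games & arbitrary & equivalent (Theorem~\ref{thm:main})\\
$n$-fold iterated & arbitrary & equivalent (Theorem~\ref{thm:main})\\
Fixed Martin-L\"of system & arbitrary & eliminable with one equation (Theorem~\ref{thm:ML})\\
\bottomrule
\end{tabular}
\caption{Cyclic and inductive proofs in classical first-order logics.}\label{tab:overview}
\end{table}

\subsubsection*{Outline}

Sections~\ref{sec:logic} and~\ref{sec:calculi} define the logic and the two calculi. Section~\ref{sec:stages} constructs stages in models of the induction axioms, and Section~\ref{sec:descent} proves the descent principle. The equivalence follows in Section~\ref{sec:equivalence} and is applied in Section~\ref{sec:consequences}. Section~\ref{sec:related} reviews earlier work.

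\section{First-Order \texorpdfstring{$\mu$}{mu}-Calculus and Games}\label{sec:logic}

\subsection{Syntax and Semantics}

A \emph{game signature} \cite{AP} is a first-order signature together with action symbols $a$, each with a pair of arities. There need not be any action symbols. Fixpoints are written here with relation variables and explicit arguments, as is customary for cyclic proofs. \emph{Formulas} $\varphi$ and \emph{predicates} $P$ are given by
\begin{align*}
\varphi &::= p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\exists x\,\varphi\mid\forall x\,\varphi\mid\langle\act\rangle\varphi\mid[\act]\varphi\mid P(\bar\theta),\\
P &::= X\mid\mu X(\bar x).\varphi\mid\nu X(\bar x).\varphi,
\end{align*}
where $p$ is a first-order atom or an equation, $\bar\theta$ is a tuple of terms and $X$ is a relation variable. The modalities bind $\bar x$ in $\varphi$. Expressions are identified up to renaming of bound variables, and substitution avoids capture. Write $\varphi(\bar\theta/\bar x)$ for the substitution of terms. If $\psi$ has distinguished variables $\bar x$, then $\varphi[\psi/X]$ replaces each $X(\bar\theta)$ by $\psi(\bar\theta/\bar x)$.

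An expression is \emph{closed} if it has no free relation variable. It may have free individual variables, and if it has none it is a \emph{sentence}. Negation and implication are defined by the De Morgan laws, which exchange the two modalities and exchange $\mu$ with $\nu$. A relation variable under an even number of negations may therefore be bound by a fixpoint.

In the standard semantics, an action symbol assigns to the values of $\bar\theta$ an upward closed family of sets of tuples. The formula $\langle\act\rangle\varphi$ holds if the set of $\bar x$ satisfying $\varphi$ belongs to this family. The binders $\mu$ and $\nu$ denote least and greatest fixpoints.

\subsection{Games and Iterated Definitions}\label{sec:games}

Formulas of first-order game logic are read as abbreviations. If $\bar v$ lists the variables of the formula under consideration, then
\begin{gather*}
\langle?\psi\rangle\varphi\equiv\psi\wedge\varphi,\qquad
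\langle\alpha\cup\beta\rangle\varphi\equiv\langle\alpha\rangle\varphi\vee\langle\beta\rangle\varphi,\qquad
\langle\alpha;\beta\rangle\varphi\equiv\langle\alpha\rangle\langle\beta\rangle\varphi,\\
\langle\alpha^{\mathrm d}\rangle\varphi\equiv\neg\langle\alpha\rangle\neg\varphi,\qquad
\langle\alpha^*\rangle\varphi\equiv\bigl(\mu X(\bar v).\,\varphi\vee\langle\alpha\rangle X(\bar v)\bigr)(\bar v).
\end{gather*}

The fragment $\Lev n$ of \emph{$n$-fold iterated inductive definitions} consists of the closed formulas in which every fixpoint predicate is closed and fixpoint predicates are nested at most $n$ deep. In the full logic an inner fixpoint may depend on the variable of an outer one.

\section{Proof Calculi}\label{sec:calculi}

Both calculi operate on closed formulas. Fix an arbitrary set $\T$ of sentences as axioms.

\subsection{Fixpoint Induction}

The inductive calculus is classical first-order logic with equality, with its schemata ranging over all closed formulas, together with the following axioms for $P=\mu X(\bar x).\varphi$:
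\begin{align*}
\rn{M}\quad&\forall\bar x\,(\psi\to\chi)\to\bigl(\langle\act\rangle\psi\to\langle\act\rangle\chi\bigr),\\
\rn{Pre}\quad&\forall\bar x\,\bigl(\varphi[P/X]\to P(\bar x)\bigr),\\
\rn{Ind}\quad&\forall\bar x\,\bigl(\varphi[\psi/X]\to\psi\bigr)\to\forall\bar x\,\bigl(P(\bar x)\to\psi\bigr).
\end{align*}
Write $\T\ind\varphi$ for derivability. These are the principles of the calculus in \cite{AP}, with first-order reasoning taken as primitive. Axiom \rn{M} combines its monotonicity rule and its context axiom, and \rn{Ind} is Park induction \cite{Park,Kozen}. The principles for $\nu$ follow by duality.

\subsection{Cyclic Proofs}

A \emph{sequent} is a finite set of closed formulas. It asserts that they cannot all be true. The rules are
\begin{gather*}
\frac{}{\Gamma,\varphi,\neg\varphi}\,\rn{ax}\qquad
\frac{}{\Gamma,\theta\neq\theta}\,\rn{refl}\qquad
\frac{\Gamma,\varphi\quad\Gamma,\neg\varphi}{\Gamma}\,\rn{cut}\qquad
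\frac{\Gamma,\tau}{\Gamma}\,\rn{hyp}\\[1ex]
\frac{\Gamma}{\Gamma,\Delta}\,\rn{weak}\qquad
\frac{\Gamma}{\Gamma(\bar\theta/\bar x)}\,\rn{sub}\qquad
\frac{\Gamma(\theta'/x)}{\Gamma(\theta/x),\theta=\theta'}\,\rn{eq}\\[1ex]
\frac{\Gamma,\varphi,\psi}{\Gamma,\varphi\wedge\psi}\,{\wedge}\qquad
\frac{\Gamma,\varphi\quad\Gamma,\psi}{\Gamma,\varphi\vee\psi}\,{\vee}\qquad
\frac{\Gamma,\varphi(y/x)}{\Gamma,\exists x\,\varphi}\,\exists\qquad
\frac{\Gamma,\varphi(\theta/x)}{\Gamma,\forall x\,\varphi}\,\forall\\[1ex]
\frac{\Gamma,\varphi(\bar y/\bar x),\psi(\bar y/\bar x)}{\Gamma,\langle\act\rangle\varphi,[\act]\psi}\,\rn{act}\qquad
\frac{\Gamma,\varphi[P/X](\bar\theta/\bar x)}{\Gamma,P(\bar\theta)}\,\rn{fix}
\end{gather*}
Here $\tau\in\T$, the variables $y,\bar y$ are not free in the conclusion, and $P$ is $\mu X(\bar x).\varphi$ or $\nu X(\bar x).\varphi$. Contraction is implicit, since $\Gamma$ may contain the principal formula.

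Each rule instance \emph{links} formulas of its conclusion to formulas of its premises. A member of $\Gamma$ is linked to itself, except that \rn{sub} and \rn{eq} link its instance in the conclusion to its instance in the premise. In the last six rules, each principal formula is also linked to the displayed formulas obtained from it. This link of \rn{fix} is said to \emph{unfold} $P$.

Substitutions can change the parameters of a predicate along a path, so unfoldings are counted up to parameters. The \emph{shape} of a closed fixpoint predicate $P$ arises by replacing the occurrences of maximal terms that contain no variable bound within $P$, from left to right, by distinct variables $\bar z$. Thus $P=N(\bar u/\bar z)$ for its shape $N$ and some terms $\bar u$. Substituting terms does not change the shape. The \emph{length} of a predicate is the number of its symbols outside terms.

\begin{definition}[Cyclic Proof]
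A \emph{preproof} of $\varphi$ is a finite directed graph whose nodes carry rule instances. For each of its premises, a node has an edge to a node with that conclusion. Every node is reachable from a root with conclusion $\{\neg\varphi\}$.

A \emph{trace} on an infinite path is a sequence of linked formulas along a tail of the path. It is a \emph{$\mu$-trace} if it unfolds some $\mu$-shape infinitely often and every other shape that it unfolds infinitely often is longer. A \emph{cyclic proof} is a preproof in which every infinite path has a $\mu$-trace. Write $\T\cyc\varphi$ if $\varphi$ has a cyclic proof.
\end{definition}

Unfolding copies an outer predicate into the inner predicates that depend on it. Hence this is the usual global trace condition, which requires the outermost recurring fixpoint of a trace to be a least fixpoint.

\subsection{Henkin Structures}

A \emph{Henkin structure} is a first-order structure with domain $D$ together with a truth value for every closed formula under every valuation. The truth values must depend only on the free variables, respect substitution of terms, obey the usual clauses for atoms, negation, $\wedge$, $\vee$, $\exists$ and $\forall$, and make \rn{M}, \rn{Pre} and \rn{Ind} true. A relation is \emph{definable} if a closed formula defines it with parameters from $D$. The definable relations are closed under first-order definitions.

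\begin{lemma}[Henkin Completeness]\label{lem:henkin}
If $\T\ind\varphi$ fails, then some Henkin structure satisfies $\T$ and makes $\neg\varphi$ true under some valuation.
\end{lemma}

\begin{proof}
This is Henkin's construction. The axiom schemata are closed under substitution of terms, so new constants can be added conservatively. Extend $\T$ and an instance of $\neg\varphi$ at new constants to a maximal consistent set of sentences with witnesses. Let $D$ consist of the variable-free terms modulo the equations in this set. Declare a formula true of a tuple if its instance lies in the set. The equality schema makes this well defined.
\end{proof}

\begin{lemma}[Monotonicity]\label{lem:mon}
In a Henkin structure, substitute closed formulas with parameters for the free relation variables of a formula. The resulting relation depends only on the relations that these formulas define, and it is monotone in them. The body of a $\mu$-predicate thus induces a monotone operator on definable relations. The predicate defines its least definable prefixpoint, which is a fixpoint. The dual holds for $\nu$-predicates.
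\end{lemma}

\begin{proof}
Monotonicity, and with it independence of the defining formulas, follows by induction on the formula. Axiom \rn{M} handles the modalities. A $\mu$-predicate at larger values of the relation variables is, by \rn{Pre} and the induction hypothesis, a prefixpoint of the body at smaller values, so \rn{Ind} applies. The $\nu$-case is dual. Axioms \rn{Pre} and \rn{Ind} say that a $\mu$-predicate is the least definable prefixpoint $I$ of its operator $\Phi$. Since $\Phi(I)$ is another definable prefixpoint, $I=\Phi(I)$.
\end{proof}

\section{Stages without Ordinals}\label{sec:stages}

\subsection{Stage Comparison from One Equation}

In a standard structure, an element $y$ of a least fixpoint has a set $L(y)$ of elements that enter the fixpoint strictly earlier. An element $x$ enters before $y$ exactly if $y$ is not yet produced from $L(x)$. This observation underlies the stage comparison theorem \cite{Mos}. It is used here as an axiom for $L$.

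Work in any first-order structure, with definability meaning definability with parameters. A Henkin structure counts as one, with a relation for each closed formula. Let $E$ be a finite disjoint union of powers of the domain. Let $\Phi$ be a monotone operator on the definable subsets of $E$ that maps definable families of sets to definable families. For a definable family $L=(L(y))_{y\in E}$ of subsets of $E$, put
\[
\Psi(L)(y)=\{x\in E: y\notin\Phi(L(x))\}.
\]
The map $\Psi$ reverses inclusions, so $\Psi\circ\Psi$ is monotone. The \emph{comparison equation} of $\Phi$ is
\begin{equation}\label{eq:comparison}
L=\Psi(\Psi(L)).
\end{equation}

\begin{theorem}[Stages]\label{thm:stages}
Suppose that $\Phi$ has a least definable prefixpoint $I$, and let $L$ be any definable solution of \eqref{eq:comparison}. Then:
\begin{enumerate}
\item For $y\in I$, one has $L(y)\subseteq I$ and $y\in\Phi(L(y))\setminus L(y)$.
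\item For $x,y\in I$, one has $L(x)\subsetneq L(y)$ if $x\in L(y)$, and $L(y)\subseteq L(x)$ otherwise.
\item Every nonempty definable $B\subseteq I$ has an element $y$ with $L(y)\subseteq L(x)$ for all $x\in B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A=\Psi(L)$, so that $L=\Psi(A)$. Explicitly,
\begin{equation}\label{eq:dual}
x\in A(y)\iff y\notin\Phi(L(x)),\qquad x\in L(y)\iff y\notin\Phi(A(x)).
\end{equation}
Call a definable set $S$ \emph{regular} if every $y\in S$ satisfies $A(y)=L(y)$ and $L(y)\cup\Phi(L(y))\subseteq S$. A regular set $S$ has two properties.
\begin{enumerate}
\item[(a)] If $z\notin S$, then $S\subseteq A(z)\cap L(z)$.
\item[(b)] If $x\in\Phi(S)\setminus S$, then $A(x)=L(x)=S$.
\end{enumerate}
For (a), let $y\in S$. The set $\Phi(L(y))=\Phi(A(y))$ is contained in $S$ and so omits $z$. By \eqref{eq:dual}, $y\in A(z)\cap L(z)$. For (b), property (a) gives $S\subseteq A(x)\cap L(x)$. If $z\notin S$, then (a) and monotonicity give $x\in\Phi(L(z))\cap\Phi(A(z))$. By \eqref{eq:dual}, $z$ lies in neither $A(x)$ nor $L(x)$.

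Call $y$ \emph{tidy} if $L(y)$ is regular and $y\in\Phi(L(y))\setminus L(y)$. This is a definable property. If $y$ is tidy, then by (b) every $x\in\Phi(L(y))\setminus L(y)$ satisfies $A(x)=L(x)=L(y)$ and is tidy. In particular, $A(y)=L(y)$.

Call a definable set $S$ \emph{progressive} if it contains every tidy $y$ with $L(y)\subseteq S$. The main claim is:
\begin{equation}\label{eq:claim}
\text{if $S$ is progressive and $y\in I$, then $y$ is tidy, $y\in S$ and $L(y)\subseteq S$.}
\end{equation}
To prove it, let $S'$ be the set of tidy elements of $S$, and let $G$ be the set of tidy $y$ with $L(y)\subseteq S'$. Then $G\subseteq S'$, since $S$ is progressive.

The set $G$ is regular. Indeed, let $y\in G$, so that $A(y)=L(y)$. Every $z\in L(y)$ is tidy and has $L(z)\subseteq L(y)\subseteq S'$ by regularity of $L(y)$. Hence $L(y)\subseteq G$. Every $x\in\Phi(L(y))\setminus L(y)$ is tidy with $L(x)=L(y)$, so it lies in $G$ as well.

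Suppose that $x\in\Phi(G)\setminus G$. Then $L(x)=G$ by (b). So $x$ is tidy and $L(x)\subseteq S'$, which puts $x$ in $G$. This contradiction shows $\Phi(G)\subseteq G$. Therefore $I\subseteq G$, which proves \eqref{eq:claim}.

The set $I$ is progressive, because a tidy $y$ with $L(y)\subseteq I$ lies in $\Phi(I)\subseteq I$. So \eqref{eq:claim} gives item~1 and shows that $L(y)$ is regular for $y\in I$. For item~2, if $x\in L(y)$ then $L(x)\subseteq L(y)$ by regularity, and $x\notin L(x)$. If $x\notin L(y)$, apply (a). For item~3, the set $E\setminus B$ does not contain $I$ and so is not progressive. Thus some $y\in B$ has $L(y)\cap B=\emptyset$, and item~2 completes the proof.
\end{proof}

Add an index $\infty$ with $L(\infty)=I$. The sets $L(y)$ for $y\in I\cup\{\infty\}$ are the \emph{stages} of $\Phi$. They form a chain, and every nonempty definable set of indices has a member with least stage.

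In a Henkin structure, let $\Phi$ be given by a formula. Then $\Psi\circ\Psi$ is given by a formula in which the relation variable for $L$ occurs under two negations. A $\mu$-predicate therefore defines the least definable solution of \eqref{eq:comparison}, and this solution is used from now on. It is definable uniformly in the parameters of $\Phi$. It depends only on the action of $\Phi$ on definable sets.

\subsection{Signatures for Nested Fixpoints}\label{sec:signatures}

The stages of an inner fixpoint must be taken relative to approximations of the outer ones, as in the signatures of Streett and Emerson \cite{SE}.

Fix a Henkin structure and a preproof. Let $N_1,\dots,N_n$ be the shapes of all closed fixpoint predicates that occur in the preproof, at any depth, in order of nondecreasing length. Write $N_i=\sigma_iX(\bar x).\varphi_i$ with parameter variables $\bar z$, and let $E_i=D^{|\bar z|+|\bar x|}$. The closed fixpoint predicates inside $\varphi_i$ have shapes of index less than $i$.

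A \emph{signature} is a tuple $s=(s_1,\dots,s_n)$ with $s_i\in E_i\cup\{\infty\}$ that meets the conditions below. It determines definable sets $Z_i^s\subseteq E_i$, where $Z_i^s$ depends only on $s_1,\dots,s_i$. For a formula $\varphi$ whose closed fixpoint predicates have shapes in the list, let $\varphi^s$ result from the replacement
\[
\bigl(N_j(\bar u/\bar z)\bigr)(\bar\theta)\quad\longmapsto\quad(\bar u,\bar\theta)\in Z_j^s
\]
at every outermost closed fixpoint predicate. Membership in $Z_j^s$ is expressed by a closed formula with parameters, so $\varphi^s$ is again a formula with parameters. By recursion on $i$, put
\[
\Phi_i^s(Y)=\bigl\{(\bar z,\bar x):\varphi_i^s[Y(\bar z,\cdot)/X]\bigr\},\qquad
I_i^s=\bigl\{(\bar z,\bar x):(\sigma_iX(\bar x).\varphi_i^s)(\bar x)\bigr\}.
\]
The operator $\Phi_i^s$ acts separately on each section $Y(\bar z,\cdot)$. Hence $I_i^s$ is a fixpoint of it, and is its least definable prefixpoint if $\sigma_i=\mu$.
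\begin{itemize}
\item If $\sigma_i=\nu$, require $s_i=\infty$ and put $Z_i^s=I_i^s$.
\item If $\sigma_i=\mu$, require $s_i\in I_i^s\cup\{\infty\}$ and let $Z_i^s$ be the stage of $\Phi_i^s$ with index $s_i$.
\end{itemize}
There are finitely many patterns of entries $\infty$. For each pattern all these sets are uniformly definable from $s$. Formulas can therefore quantify over signatures.

Write $s\preceq_i t$ if the sequence $(Z_1^s,\dots,Z_i^s)$ is lexicographically at most $(Z_1^t,\dots,Z_i^t)$ with respect to inclusion, and write $\prec_i$ for the strict part. Note that $s\preceq_n t$ implies $s\preceq_i t$. Call a definable total preorder \emph{definably well-ordered} if every nonempty definable subset has a least element.

\begin{lemma}[Order of Signatures]\label{lem:order}
Each $\preceq_i$ is a definably well-ordered total preorder.
\end{lemma}

\begin{proof}
Suppose that $Z_k^s=Z_k^t$ for all $k<j$. By Lemma~\ref{lem:mon}, the operators $\Phi_j^s$ and $\Phi_j^t$ agree. If $\sigma_j=\nu$, it follows that $Z_j^s=Z_j^t$. If $\sigma_j=\mu$, the operators have the same stages, so $Z_j^s$ and $Z_j^t$ are comparable. This proves totality. Given a nonempty definable set of signatures, retain for $j=1,\dots,i$ in turn those with least $Z_j^s$. The signatures remaining before step $j$ share the operator $\Phi_j^s$, so Theorem~\ref{thm:stages} provides the minimum.
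\end{proof}

\begin{lemma}[Approximation]\label{lem:approx}
Let $s$ be a signature.
\begin{enumerate}
\item The map $\varphi\mapsto\varphi^s$ commutes with $\wedge$, $\vee$, quantifiers, modalities and substitution of terms.
\item For closed $\varphi$, the formula $\varphi^s$ implies $\varphi$. They are equivalent if $s=(\infty,\dots,\infty)$.
\item Suppose that the preproof unfolds $P=\sigma X(\bar x).\varphi$ of shape $N_i$, and that $P(\bar\theta)^s$ is true under a valuation. Then $(\varphi[P/X](\bar\theta/\bar x))^t$ is true for some signature $t$ that agrees with $s$ before position $i$. If $\sigma=\mu$, then moreover $t\prec_i s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item~1 holds because substitution preserves shapes. For item~2, induction on $i$ and Lemma~\ref{lem:mon} show that $Z_i^s\subseteq I_i^s$ is contained in the relation defined by $N_i$, with equality if all entries are $\infty$. Apply Lemma~\ref{lem:mon} once more to the replaced occurrences in $\varphi$, all of which are positive.

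For item~3, write $P=N_i(\bar u/\bar z)$ and let $y\in Z_i^s$ be the value of $(\bar u,\bar\theta)$. Put
\[
t=(s_1,\dots,s_{i-1},t_i,\infty,\dots,\infty),
\]
where $t_i=y$ if $\sigma=\mu$ and $t_i=\infty$ otherwise. Then $\Phi_i^t=\Phi_i^s$ and $y\in\Phi_i^t(Z_i^t)$. For $\nu$ this is the fixpoint property. For $\mu$ it follows from Theorem~\ref{thm:stages}, which also gives $Z_i^t\subsetneq Z_i^s$ and hence $t\prec_i s$.

It remains to show, for every subformula $\chi$ of $\varphi$ and all definable values of the other relation variables, that
\[
(\chi[P/X])^t\quad\text{is equivalent to}\quad\chi^t[Z_i^t(\bar u,\cdot)/X].
\]
Use induction on $\chi$. The only case that needs an argument is an application of a predicate $Q=\sigma'Y(\bar y).\xi$ in which $X$ is free. On the right, $Q$ becomes $\sigma'Y(\bar y).\xi^t[Z_i^t(\bar u,\cdot)/X]$. If $Q[P/X]$ is not closed, then on the left it becomes $\sigma'Y(\bar y).(\xi[P/X])^t$. If $Q[P/X]$ is closed, then its shape occurs in the premise of the unfolding, say as $N_j$. It properly contains $P$, so $j>i$ and $Z_j^t=I_j^t$. By the definition of $I_j^t$ and item~1, the left side is again given by $\sigma'Y(\bar y).(\xi[P/X])^t$. In both cases the two bodies define the same operator by the induction hypothesis. So the two predicates agree.
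\end{proof}

\section{Descent without Arithmetic}\label{sec:descent}

The usual soundness proof follows an infinite sequence of countermodels and extracts an infinite descending sequence of ordinals. In a Henkin structure this gives no contradiction, because the sequence need not be definable. This section proves the required size-change principle \cite{LJB} with finitely many definable sets.

Work again in any first-order structure. A \emph{definable descent system} consists of a finite directed multigraph with the following data. Each node $v$ has a definable set $C_v$ of \emph{configurations} and finitely many \emph{tracks}. Each track $p$ has a definably well-ordered total preorder $\preceq$. It assigns to each $c\in C_v$, definably and uniquely up to equivalence, a value $|c|_p$ in this preorder. Each edge $v\to v'$ has a set of \emph{arcs} from tracks of $v$ to tracks of $v'$ with the same preorder, and some arcs are marked \emph{strict}.

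\begin{theorem}[Descent]\label{thm:descent}
Suppose that a definable descent system satisfies the following.
\begin{enumerate}
\item Every infinite path has a tail that carries a chain of arcs with infinitely many strict arcs.
\item For every $c\in C_v$ there are an edge $v\to v'$ and $c'\in C_{v'}$ such that $|c'|_{p'}\preceq|c|_p$ for every arc $p\to p'$ of the edge, with $\prec$ for strict arcs.
\end{enumerate}
Then every $C_v$ is empty.
\end{theorem}

\begin{proof}
Let $C$ be the disjoint union of the $C_v$. For a nonempty finite path $\pi$ from $v$ to $v'$, define $R_\pi\subseteq C_v\times C_{v'}$ as follows. A pair $(c,c')$ lies in $R_\pi$ if $|c'|_{p'}\preceq|c|_p$ for every chain of arcs along $\pi$ from $p$ to $p'$, with $\prec$ if the chain contains a strict arc. This relation is definable. It depends only on $v$, $v'$ and the pairs of tracks joined by chains of the two kinds. So there are only finitely many such relations, say $R_1,\dots,R_m$. The composition of $R_\pi$ and $R_{\pi'}$ is contained in $R_{\pi\pi'}$. Hence $R=R_1\cup\dots\cup R_m$ is transitive. By assumption~2, every configuration has an $R$-successor.

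Every nonempty definable $B\subseteq C$ has an element without an $R_\pi$-successor in $B$. Otherwise $B\subseteq C_v$ and $v'=v$. Apply assumption~1 to the path $\pi\pi\pi\cdots$. Since $v$ has finitely many tracks, there are $k\geq1$ and a track $p$ with a chain from $p$ to $p$ along $\pi^k$ that contains a strict arc. Choose $c\in B$ with least $|c|_p$. Taking $k$ steps of $R_\pi$ inside $B$ yields a smaller value, which is impossible.

Now define
\[
B_0=C,\qquad B_k=\{c\in B_{k-1}: c\text{ has no $R_k$-successor in }B_{k-1}\}\quad(1\leq k\leq m).
\]
By induction on $k$, every $c\in C$ has an $R$-successor in $B_k$. This is known for $k=0$. For the step, the $R$-successors of $c$ in $B_{k-1}$ form a nonempty definable set. Choose $c'$ in this set without an $R_k$-successor in it. By transitivity, any $R_k$-successor of $c'$ in $B_{k-1}$ would belong to the set. So $c'\in B_k$.

If $C$ is nonempty, it follows that some $c\in B_m$ has an $R_k$-successor in $B_m$ for some $k$. Since $B_m\subseteq B_k\subseteq B_{k-1}$, this contradicts the definition of $B_k$.
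\end{proof}

\section{Cyclic and Inductive Proofs: Equivalence}\label{sec:equivalence}

\subsection{Elimination of Cycles}

\begin{proposition}[Cycle Elimination]\label{prop:elim}
If $\T\cyc\varphi$, then $\T\ind\varphi$.
\end{proposition}

\begin{proof}
Fix a cyclic proof of $\varphi$ and a Henkin structure satisfying $\T$, and form the signatures of Section~\ref{sec:signatures}. If a formula $\psi$ of the proof is true under a valuation, its \emph{rank} is a $\preceq_n$-least signature $s$ for which $\psi^s$ is true. The rank exists by Lemmas~\ref{lem:order} and~\ref{lem:approx}(2). It is definable and unique up to equivalence.

Build a descent system on the graph of the proof. The configurations at a node are the valuations of the free variables of its conclusion that make all formulas of the conclusion true. The tracks are the pairs $(\psi,i)$ with $\psi$ in the conclusion and $\sigma_i=\mu$. The value of such a track is the rank of $\psi$ in the preorder $\preceq_i$. A link from $\psi$ to $\psi'$ gives an arc $(\psi,i)\to(\psi',i)$ unless it unfolds a shape of index less than $i$. The arc is strict if the link unfolds $N_i$.

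Consider a $\mu$-trace whose shortest recurring shape is $N_i$. It eventually unfolds no shape of smaller index, so it yields a chain with infinitely many strict arcs. This verifies the first assumption of Theorem~\ref{thm:descent}.

For the second assumption, take a configuration and distinguish cases on the rule. New variables receive arbitrary values unless stated otherwise. Formulas linked to themselves keep their ranks. By Lemma~\ref{lem:approx}(2), a formula is true as soon as one of its approximations is.
\begin{itemize}
\item Rules \rn{ax} and \rn{refl} have no configurations.
\item For \rn{weak} and \rn{hyp}, keep the valuation. For \rn{cut}, choose the premise whose cut formula is true.
\item For \rn{sub}, compose the valuation with the substitution. For \rn{eq}, keep it. Linked formulas have equivalent ranks by Lemma~\ref{lem:approx}(1).
\item For $\wedge$, $\vee$, $\exists$ and $\forall$, let $s$ be the rank of the principal formula. By Lemma~\ref{lem:approx}(1), a premise and, for $\exists$, a value of $y$ can be chosen so that the $s$-approximations of the new formulas are true. Their ranks are at most $s$ in $\preceq_n$.
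\item For \rn{act}, let $\langle\act\rangle\psi$ and $[\act]\chi$ have ranks $s$ and $t$. Some tuple satisfies $\psi^s\wedge\chi^t$. Otherwise \rn{M} would give $\langle\act\rangle\neg(\chi^t)$, contrary to $[\act]\chi^t$. Assign this tuple to $\bar y$. The new ranks are at most $s$ and $t$.
\item For \rn{fix} at shape $N_j$, let $s$ be the rank of the principal formula and take $t$ from Lemma~\ref{lem:approx}(3). The new rank is at most $t$ in $\preceq_n$. Hence it is at most $s$ in $\preceq_i$ for every $i<j$, and it is strictly below $s$ in $\preceq_j$ if $\sigma_j=\mu$. This link has no other arcs.
\end{itemize}
By Theorem~\ref{thm:descent}, the root has no configuration. So $\varphi$ is true under every valuation in every Henkin structure satisfying $\T$. Lemma~\ref{lem:henkin} gives $\T\ind\varphi$.
\end{proof}

\subsection{Induction by Cycles}

The converse is the standard simulation of induction \cite{BS,ALM}, included for the present rules.

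\begin{proposition}[Cycle Introduction]\label{prop:intro}
If $\T\ind\varphi$, then $\T\cyc\varphi$.
\end{proposition}

\begin{proof}
The first-order axioms and rules have the usual finite sequent derivations. Joining cyclic proofs by a finite derivation preserves the trace condition. Axiom \rn{M} follows with \rn{act}, and \rn{Pre} follows by unfolding $\neg P$.

For \rn{Ind}, let $P=\mu X(\bar x).\varphi$ and $H=\forall\bar x\,(\varphi[\psi/X]\to\psi)$. Choose the bound variables of $P$ distinct and not free in $P$ or $H$. For a subformula $\chi$ of $\varphi$, obtain $\chi^*$ by replacing the relation variables bound around $\chi$ within $\varphi$ by their predicates, from the inside out. Put
\[
S=\{H,P(\bar x),\neg\psi\},\qquad S_\chi=\{H,\chi^*[P/X],\neg(\chi^*[\psi/X])\}.
\]
The sequent $S$ reduces to $S_\varphi$ by unfolding $P$ and instantiating $H$. If $X$ is not free in $\chi^*$, then $S_\chi$ is an instance of \rn{ax}. Otherwise there are three cases. If $\chi$ begins with a connective, quantifier or modality, the rules for it and its dual reduce $S_\chi$ to the sequents of its immediate subformulas. If $\chi=X(\bar\theta)$, then \rn{sub} leads back to $S$. If $\chi$ applies an inner predicate $\sigma Y(\bar y).\xi$ or its variable $Y$, then unfolding both formulas and applying \rn{sub} leads to $S_\xi$.

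Suppose that an infinite path visits $S$ infinitely often. Then the formulas $\chi^*[P/X]$ form a trace that unfolds $P$ infinitely often, and every other predicate that it unfolds contains $P$. This is a $\mu$-trace. Otherwise let $Q$ be the outermost inner predicate whose variable is reached infinitely often. For every other predicate $Q'$ that is unfolded infinitely often, $Q'^*$ properly contains $Q^*$. The two traces through the sequents $S_\chi$ therefore have the shapes of $Q^*[P/X]$ and $\neg(Q^*[\psi/X])$ as their shortest recurring shapes. One of these is a $\mu$-shape.
\end{proof}

\subsection{Equivalence}

\begin{theorem}[Cyclic and Inductive Equivalence]\label{thm:main}
For every game signature, every set $\T$ of sentences and every closed formula $\varphi$,
\[
\T\cyc\varphi\quad\text{if and only if}\quad\T\ind\varphi.
\]
For each $n$, the same holds when $\T$, $\varphi$ and all formulas in both kinds of proof are restricted to $\Lev n$.
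\end{theorem}

\begin{proof}
The first statement combines Propositions~\ref{prop:elim} and~\ref{prop:intro}.

For the second, note that the variable $X$ of a predicate in $\Lev n$ does not occur inside any fixpoint predicate of its body. Substituting an $\Lev n$ formula for $X$ therefore yields an $\Lev n$ formula. So Lemmas~\ref{lem:henkin} and~\ref{lem:mon} hold, the latter for such bodies, when Henkin structures and definability refer to $\Lev n$ only. The derivations of Proposition~\ref{prop:intro} also stay in $\Lev n$.

The proof of Proposition~\ref{prop:elim} forms only two kinds of new fixpoint predicates: those defining $I_i^s$, and those solving the comparison equation of $\Phi_i^s$. Their bodies are built from $\varphi_i^s$ by negation and by substitution for $X$. By induction on $i$, all fixpoint predicates in them are closed, and their nesting depth is at most that of $N_i$. Every other set in the proof is defined from these without further fixpoints. Hence the whole argument takes place in $\Lev n$.
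\end{proof}

\section{Consequences for Infinite Proofs, Definitions and Games}\label{sec:consequences}

\subsection{Infinite Proofs with Finitely Many Sequents}

An \emph{infinite proof} is a possibly infinite derivation tree in which every infinite branch has a $\mu$-trace. It need not be regular or computable.

\begin{corollary}[Finitely Many Sequents]\label{cor:finite}
$\T\ind\varphi$ holds if and only if $\{\neg\varphi\}$ has an infinite proof with finitely many distinct sequents.
\end{corollary}

\begin{proof}
Unravelling a cyclic proof gives such a proof. Conversely, given one, identify rule instances that have the same conclusion, premises, links and unfoldings. Finitely many remain. Consider the finite game in which one player chooses an instance for the current sequent and the other chooses a premise. The first player wins at axioms and on infinite plays with a $\mu$-trace. The given proof is a winning strategy. The winning condition is $\omega$-regular, since a B\"uchi automaton can guess the trace. By the B\"uchi--Landweber theorem \cite{BL}, the winner of a finite game with an $\omega$-regular condition has a finite-memory winning strategy. The graph of this strategy is a cyclic proof, and Theorem~\ref{thm:main} applies.
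\end{proof}

\subsection{Martin-L\"of Definitions}

Let $P_1,\dots,P_r$ be predicate symbols of arities $k_1,\dots,k_r$, defined by finitely many productions as in \cite{BS}. The productions determine a positive first-order operator $\Phi$ on the subsets of $E=D^{k_1}\sqcup\dots\sqcup D^{k_r}$. The inductive system $\LKID$ axiomatizes that $P=(P_1,\dots,P_r)$ is the least definable prefixpoint of $\Phi$. The cyclic system $\CLKID$ replaces induction by a case split over the productions. Its traces follow atoms $P_i(\bar\theta)$ in antecedents and progress at case splits. Every infinite path must have an infinitely progressing trace.

Add relation symbols $L_{ij}$ of arity $k_i+k_j$, which together name one relation $L\subseteq E\times E$. Let $\LKID^+$ be the first-order theory consisting of $\Phi(P)\subseteq P$, the induction schema for $P$ over all formulas of the enlarged language, and the single sentence \eqref{eq:comparison}. No minimality of $L$ is asserted.

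\begin{theorem}[One Equation Suffices]\label{thm:ML}
Every sequent provable in $\CLKID$ is a theorem of $\LKID^+$. Every standard model of the definitions expands to a model of $\LKID^+$.
\end{theorem}

\begin{proof}
The second statement holds because the monotone map $\Psi\circ\Psi$ has a fixpoint.

For the first, take a cyclic proof and a model of $\LKID^+$. Theorem~\ref{thm:stages} applies with $I=P$. Let the configurations at a node be the valuations that falsify its sequent. Let the tracks be the inductive atoms of the antecedent, and let the arcs be the trace steps, strict at progress points. The value of $P_i(\bar\theta)$ is the element $y\in I$ that it denotes, ordered by inclusion of the sets $L(y)$.

Each rule other than the case split has a falsified premise in which the traced atoms denote the same elements. For the rules that introduce $P_i$ in the succedent, this uses $\Phi(P)\subseteq P$. At a case split on $y$, the relation $y\in\Phi(L(y))$ supplies an instance of a production whose inductive premises lie in $L(y)$. The corresponding premise of the rule is falsified, and these atoms have strictly smaller values. By Theorem~\ref{thm:descent}, the root sequent is not falsified. Completeness of first-order logic finishes the proof.
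\end{proof}

The counterexample of \cite{BT19} shows that the first statement fails without $L$ and its equation.

\subsection{Games and Hybrid Games}

Theorem~\ref{thm:main} uses nothing about atomic games beyond \rn{M}. It therefore covers the formulas of first-order game logic under the reading of Section~\ref{sec:games}, with any nesting of the two players' repetitions. The invariants that it introduces are fixpoint formulas. By the equiexpressiveness theorem of \cite{AP}, each of them is equivalent to a game formula.

Differential game logic \cite{Platzer} is the case in which the action symbols are differential equations. Take for $\T$ the axioms of real closed fields and the differential equation axioms of \cite{AP}, written in the present notation. These axioms describe reachability along a differential equation by a greatest fixpoint that bisects the time interval. A reachability goal thus enters a sequent as a least fixpoint, and its bisections can form a $\mu$-trace. A cyclic proof may interleave such bisections with the unrolling of repetitions. By Theorem~\ref{thm:main}, its conclusion also has an inductive proof from the same axioms.

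\section{Related Work}\label{sec:related}

The conjecture is due to Brotherston and Simpson \cite{BS} and its refutation to Berardi and Tatsuta \cite{BT19}. Equivalence over arithmetic was proved by Simpson \cite{Simpson} and by Berardi and Tatsuta \cite{BT17}, and was recently revisited by Leigh and Wehr \cite{LW}. The argument of \cite{BT17} is closest in outline to the present one. It combines numbered stages with the Podelski--Rybalchenko termination theorem, both inside Peano arithmetic. Das and Melgaard \cite{DM} showed that the cyclic and inductive theories of finitely iterated inductive definitions over arithmetic have the same arithmetical theorems. Curzi and Melgaard \cite{CM} obtained equal proof-theoretic strength for arithmetic with interleaved fixpoints. Theorem~\ref{thm:main} concerns all formulas and all theories, and it preserves the level of iteration.

Sprenger and Dam \cite{SD} showed that cyclic proofs in a first-order $\mu$-calculus with ordinal variables correspond to well-founded induction on those variables. A further cyclic system of that kind is studied in \cite{AEL}. The calculi considered here have no ordinal variables. For the propositional modal $\mu$-calculus, the equivalence follows from completeness \cite{Wal}, and direct translations are given in \cite{ALM}. In the first-order case neither calculus is complete for the standard semantics.

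The ingredients of the proof have known antecedents. Stage comparison is due to Moschovakis \cite{Mos}. Recovering the stages from an arbitrary, possibly non-minimal, fixpoint of the comparison operator is an idea used by Sato \cite{Sato} in class theory. Signatures are from \cite{SE}, and the finite summaries of paths are the size-change graphs of \cite{LJB}. The last part of the proof of Theorem~\ref{thm:descent} is a version for definable sets of the fact that a transitive finite union of well-founded relations is well-founded \cite{Geser,PR}. The contribution of this article is to carry out all of these steps, for interleaved fixpoints, in an arbitrary model of Park's axioms.

\section{Conclusion}

This article shows that fixpoint induction accounts for all cyclic reasoning in the classical first-order $\mu$-calculus, whatever the atomic games and the axioms. The ordinals of the soundness argument can be replaced by a definable relation, and its infinite descent by a finite construction. In the original setting of Brotherston and Simpson, the one relation that is missing can be added by a single first-order sentence.

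Two questions remain. The first concerns transitive closure logic \cite{CR}, which corresponds to single-player dynamic logic. The comparison relation constructed here is a general fixpoint. The proof therefore does not show that cyclic proofs about transitive closures can be replaced by inductions that use only transitive closures. The second concerns size. The inductive proof can be found by search, but the argument given here does not determine how much longer than the cyclic proof it has to be.

\end{document}
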